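\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\hull}[1]{\mathit{hull}(#1)}
\newcommand{\slope}[1]{\mathit{slope}(#1)}
\newcommand{\mainbound}{2^{\mathcal{O}(\sqrt{\log\log n})}\log n}

\title{Maintaining sums over a convex hull\\ in almost logarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many useful quantities are sums over the edges of a planar convex hull. Examples are the area, the perimeter, the number of vertices and, in ROC space, the $H$-measure. When points are added and deleted, such sums are maintained with the 1981 structure of Overmars and van Leeuwen, in $\bigO{\log^2 n}$ time per update. The faster structures found since then can search the hull, but they do not store it and cannot sum over it.

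In this paper we show that the hull itself can be maintained deterministically in $\mainbound$ amortized time, which is $\bigO{\log^{1+\epsilon} n}$ for every fixed $\epsilon>0$. After each update we hold a binary tree of height $\bigO{\log n}$ whose leaves are the hull edges and whose nodes contain partial sums in any given semigroup. The bound is within a factor $(\log n)^{o(1)}$ of optimal. The main step reduces $b$ updates of a large hull to $\bigO{b}$ searches and $\bigO{b}$ updates of a hull with only $\bigO{b}$ points. The reduction needs no advance knowledge of the updates and can be applied recursively.

\medskip\noindent\textbf{Keywords:} dynamic convex hull, area, $H$-measure, online algorithm
\end{abstract}

\section{Introduction}

The convex hull is a standard summary of a set of classifiers. If we draw each classifier as a point in ROC space, then for any misclassification costs some vertex of the upper hull is optimal~\cite{provost}. The quality of the whole set is then measured by a sum over the hull edges, such as the area under the hull or the $H$-measure~\cite{hand}. In geometry, the area, the perimeter and the number of vertices of a hull are sums of the same kind.

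These sums are easy to compute once, but the set often changes. For example, a system may keep a pool of models, all scored on one validation set, to which models are added and from which they are retired. Deleting one point can expose a long chain of previously hidden points, so we cannot afford to visit every edge that changes.

Tatti~\cite{tatti} maintained the $H$-measure in $\bigO{\log^2 n}$ time by storing partial sums in the structure of Overmars and van Leeuwen~\cite{ovl}, and noted that the $\bigO{\log n}$ structure of Brodal and Jacob~\cite{bj02} is hard to use in its place. There are two separate obstacles. The first is specific to the setting of~\cite{tatti}, where one new test instance moves many points of a ROC curve. The second is present even if the points never move: the fast structures keep the hull implicit, so there is nowhere to store a partial sum. As far as we know, $\bigO{\log^2 n}$ has been the best published bound since 1981 for maintaining the area, the perimeter or the size of the hull of a planar point set.

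In this paper we remove the second obstacle. We maintain the hull of a point set as an explicit tree of height $\bigO{\log n}$, with partial sums, in $\mainbound$ amortized time per addition or deletion.

We divide the updates into phases of length $b$. The points that exist when a phase begins can only be deleted during it. We split them into $\bigO{b}$ vertical slabs and show that their hull can be assembled from the hulls of the slabs with $\bigO{b}$ searches in the whole phase.

The points added during the phase go to a small hull structure, together with $\bigO{b}$ selected old vertices. An edge of the small hull may stand for a long chain of old edges. The difficulty is that the small hull keeps producing new edges, and we have no time to test each of them against the old points. We give a rule that accepts an edge by looking only at records stored in its two endpoints, and we prove that only $\bigO{b}$ edges per phase need an actual test.

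Finally, the small structure solves the same problem as the large one. This lets us apply the construction recursively, which yields the running time.

\textbf{Structure:} Section~\ref{sec:prel} gives the definitions and states the main theorem, and Section~\ref{sec:related} covers earlier work. Sections~\ref{sec:old} and~\ref{sec:new} describe a single phase. Section~\ref{sec:rec} combines the phases and proves the theorem. Applications are in Section~\ref{sec:app} and closing remarks in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

For a finite set $Z$ of points in the plane, $\hull{Z}$ is the upper convex hull, viewed as a concave chain from the leftmost to the rightmost point. The lower hull is handled by reflection. The word \emph{above} always means strictly above, and logarithms are in base 2. We often use the following fact: if $Z'\subseteq Z$, then a vertex or an edge of $\hull{Z}$ whose points lie in $Z'$ is also a vertex or an edge of $\hull{Z'}$.

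We work on a real RAM. We assume that the points present at any one time have distinct $x$-coordinates and that no three are collinear. The first assumption is met by using only the highest point on each vertical line and keeping the others in a search tree. The second is met by the symbolic perturbation $y\mapsto y+\eta x^2$ with infinitesimal $\eta>0$ (see~\cite{sos}), which preserves the corners of the hull and creates no new ones.

An \emph{item} is a point together with an immutable record of constant size, its \emph{tag}. A tag may contain pointers. To change a tag we delete the item and add a new one. We are given a function $f$ that assigns a \emph{label} $f(p,q)$ to any two items with $p$ left of $q$, and a binary operation $\circ$ on labels. A \emph{step} is a machine operation or one evaluation of $f$ or $\circ$.

\textbf{Ropes.} A \emph{rope} for a chain is a binary tree whose leaves are the edges of the chain, in order, and whose inner nodes have two children. Each node stores the first and the last edge below it, and a \emph{value}. The value of a leaf $pq$ is $f(p,q)$. The value of an inner node is $\alpha\circ\beta$, where $\alpha$ and $\beta$ are the values of its children. A chain without edges is stored directly.

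If $\circ$ is associative, the value of the root is the product of all edge labels, which is the sum that we wish to maintain. We do not require associativity, and we will use this freedom in the recursion. Nodes are never modified, so ropes can share subtrees. Two ropes are concatenated in $\bigO{1}$ steps by creating a new root. We never rebalance a rope.

Let $P$ be a concave chain and let $z$ be a point that is not one of its vertices. The \emph{right tangent vertex} of $z$ is the vertex $t$ that maximizes $\slope{z,t}$ among the vertices of $P$ right of $z$, if there are any. The \emph{left tangent vertex} minimizes $\slope{t,z}$ among the vertices left of $z$. We allow $z$ to lie below $P$. The following facts are standard, and we prove them in the Appendix.

\begin{proposition}[Rope operations]\label{prop:rope}
Given ropes of height at most $h$ for concave chains, we can do each of the following in $\bigO{h+1}$ steps:
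\begin{enumerate}
\item[(a)] find the first edge that satisfies a constant-time condition that is monotone along the chain;
\item[(b)] produce a rope of height at most $h$ for the subchain between two vertices;
\item[(c)] find the tangent vertices of a point, using (a);
\item[(d)] for two chains separated by a vertical line, find the edge that joins them in the hull of their union.
\end{enumerate}
Moreover, whether a vertex $t$ is a tangent vertex of $z$ depends only on $z$, $t$ and the neighbours of $t$ in the chain.
\end{proposition}

\textbf{Hull structures.} A \emph{hull structure} with capacity $N$, cost $T$ and height $h$ starts empty and accepts additions and deletions of items, with at most $N$ additions in total. After every update it provides a rope of height at most $h$ for the hull of the current items. Creating it and performing any $u$ updates takes at most $(u+1)T$ steps. It must work for every choice of $f$ and $\circ$.

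Our goal is the following result.

\begin{theorem}\label{thm:main}
Assume that $f$ and $\circ$ can be evaluated in constant time. There is a deterministic algorithm that maintains a rope of height $\bigO{\log n}$ for the hull of a planar point set, under arbitrary additions and deletions, in
\[
	\mainbound
\]
amortized time per update. Here $n$ is the current number of points.
\end{theorem}

\textbf{Extreme points.} We use one dynamic data structure as a black box. Brodal and Jacob~\cite{bj02} maintain a set of at most $N$ planar points deterministically, in $\bigO{\log N}$ amortized time per addition or deletion, so that a point that is extreme in a given direction can be found in $\bigO{\log N}$ time. We call this an \emph{extreme-point structure}.

\section{Related work}\label{sec:related}

Overmars and van Leeuwen~\cite{ovl} keep the hull in a search tree with $\bigO{\log^2 n}$ worst-case update time. G{\ae}de et al.~\cite{gaede} give a simpler variant with the same bound. Tatti~\cite{tatti} adapted the structure of~\cite{ovl} to ROC curves and wrote the $H$-measure as a sum over hull edges. We use this decomposition in Section~\ref{sec:app}.

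Chan~\cite{chan01} reduced the amortized update time to $\bigO{\log^{1+\epsilon}n}$ by giving up the explicit hull. The bound was improved to $\bigO{\log n\log\log n}$~\cite{bj00,ktt} and then to $\bigO{\log n}$~\cite{bj02}. See~\cite{hoog} for recent practical work. These structures split the points into subsets with overlapping hulls. This suits queries such as extreme points and tangents, where the answer for a union is the best of the answers for its parts. A sum over the hull has no such property. Even intersecting the hull with a line is harder: for this query, Chan obtained update and query times of $\bigO{\log^{3/2}n}$~\cite{chan01}, and later $\bigO{\log^{1+\epsilon}n}$ in expectation~\cite{chan12}.

Logarithmic update time has long been known for restricted sequences, namely additions only~\cite{preparata}, deletions only~\cite{chazelle,hs92}, and updates known in advance~\cite{hs96}. We make no such restriction.

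Several of our tools are borrowed. Bootstrapping with a tree of large degree and small secondary structures is the strategy of~\cite{chan01,bj02}. Holding additions in the nodes of a tree comes from buffer trees~\cite{arge}. Shrinking an instance to the length of an update sequence is the idea behind Eppstein's offline algorithm for spanning trees~\cite{eppstein}. Algorithm~\ref{alg:connect} is the probing method of Eisner and Severance~\cite{eisner}, applied to slabs instead of points, and ropes are described in~\cite{ropes}. The new part is the online reduction in Section~\ref{sec:new}, and the way it is combined with these tools.

\section{Maintaining the hull of old items}\label{sec:old}

In this section and the next we study one \emph{phase}, that is, a sequence of $u$ updates applied to some initial set of items. The initial items that are still present are \emph{old}, and we denote their set by $Y$. The other present items are \emph{new}, and we denote their set by $S$. Note that $Y$ only shrinks. We write $P=\hull{Y}$.

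We assume that the plane is divided into $g\ge1$ vertical slabs. For each slab we are given a structure that provides a rope of height at most $h$ for the hull of the old items in that slab. We are also given $Y$ in an extreme-point structure and in a search tree sorted by $x$. The deletion of an old item is forwarded to all of these. The work done inside the slab structures is counted later, in Section~\ref{sec:rec}.

A \emph{basic operation} is an operation of Proposition~\ref{prop:rope} on ropes of height at most $h$, an operation on the extreme-point structure, or an operation on a balanced search tree. If there are $\bigO{N}$ items and slabs, it takes $\bigO{h+\log N}$ amortized steps.

\subsection{Finding the bridges}

A slab is \emph{active} if it contains a vertex of $P$. A \emph{bridge} is an edge of $P$ with endpoints in different slabs. Every other edge of $P$ is an edge of the hull of one slab. We find bridges with Algorithm~\ref{alg:connect}.

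\begin{algorithm}[ht]
\caption{$\textsc{Connect}(A,B)$, for active slabs $A$ and $B$, with $A$ left of $B$}\label{alg:connect}
$pq\leftarrow$ the edge joining the hulls of $A$ and $B$, by Proposition~\ref{prop:rope}(d)\;
$w\leftarrow$ a point of $Y$ that is extreme in the upward normal direction of $pq$\;
\eIf{$w$ is above the line $pq$}{
	$C\leftarrow$ the slab of $w$\;
	$\textsc{Connect}(A,C)$; $\textsc{Connect}(C,B)$\;
}{
	report $pq$\;
}
\end{algorithm}

\begin{proposition}[Bridges]\label{prop:connect}
$\textsc{Connect}(A,B)$ reports exactly the bridges between $A$ and $B$. It uses $\bigO{1}$ basic operations per reported bridge.
\end{proposition}

\begin{proof}
If $w$ is not above the line $pq$, then no point of $Y$ is. Hence $pq$ is an edge of $P$, and it is the only bridge between $A$ and $B$.

Assume that $w$ is above the line. Since $w$ is extreme, it is a vertex of $P$, and so $C$ is active. No old item of $A$ or $B$ is above the line, so $C\ne A,B$. Suppose that $C$ is left of $A$, and let $a$ be a vertex of $P$ in $A$. Then $a$ lies between $w$ and $q$ in $x$-order and is not above the line $pq$. Thus $a$ is strictly below the segment $wq$, which is impossible for a vertex of $P$. By symmetry, $C$ is not right of $B$.

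Hence $C$ lies strictly between $A$ and $B$, and correctness follows by induction on the number of slabs between them. The recursion tree is binary and each of its leaves reports a different bridge, which gives the cost.
\end{proof}

\subsection{Marked vertices}

We keep a set $R$ of \emph{marked} vertices of $P$. It always contains the two ends of $P$ and the endpoints of all bridges. A marked vertex stays a vertex of $P$, and stays marked, until it is deleted or the phase ends.

The part of $P$ between two consecutive marked vertices is a \emph{piece}. A piece is either one bridge or a subchain of the hull of one slab. Thus one basic operation gives a rope of height at most $h$ for it. We store $R$ in a search tree, together with the ropes of the pieces. To do search (a) of Proposition~\ref{prop:rope} on $P$, we first search this tree and then one piece. Consequently, we can find neighbours and tangent vertices on $P$ with $\bigO{1}$ basic operations.

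At the start of the phase, we mark the leftmost and the rightmost item of $Y$, if $Y\neq\emptyset$. If they are in different slabs, we call \textsc{Connect} on these slabs and mark the endpoints of the bridges. We then build the pieces.

Consider the deletion of an old item $o$. If $o$ is not a vertex of $P$, then $P$ and the stored ropes remain valid. If $Y$ becomes empty, we clear $R$. Otherwise, let $a$ be the left neighbour of $o$ on $P$, or the leftmost remaining old item if $o$ has no left neighbour. Define $a'$ in the same way on the right. Both are vertices of the updated hull, and all of its new edges lie between them. We remove $o$ from $R$ and mark $a$ and $a'$. If they are in different slabs, we call \textsc{Connect} on these slabs and mark the endpoints of the bridges. Finally, we rebuild the pieces that have changed.

The algorithm in the next section will also \emph{request} that certain vertices of $P$ be marked. A request splits one piece into two.

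\begin{proposition}[Old items]\label{prop:old}
In a phase with $u$ updates and $m$ requests, the numbers of markings, of piece changes and of basic operations spent on $P$ are all in $\bigO{g+u+m}$.
\end{proposition}

\begin{proof}
Each of the three numbers is at most a constant times $1+u+m$ plus a constant times the number of reported bridges. Fewer than $g$ bridges are reported at the start.

When $o$ is deleted, the number of reported bridges is at most one plus the number of active slabs strictly between the slabs of $a$ and $a'$. Before the deletion, no vertex of $P$ other than $o$ was between $a$ and $a'$. So each of these slabs, except possibly the slab of $o$, has just become active.

A slab becomes inactive only when one of its own items is deleted. Hence the phase has at most $u$ deactivations and at most $g+u$ activations. In total, the deletions report at most $2u+(g+u)$ bridges.
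\end{proof}

\section{Maintaining the hull of all items}\label{sec:new}

We now maintain $\hull{Y\cup S}$ during the phase. We do this through the set
\[
	X=R\cup S,
\]
which will have only $\bigO{g+u}$ points. First we give a local condition under which $\hull{X}$ determines $\hull{Y\cup S}$. Then we show that the condition is cheap to restore.

\subsection{Accepted edges}

We attach a record to each member of $X$. The record of a marked vertex holds the ropes of the at most two pieces that meet there. In particular, it tells us the neighbours of the vertex on $P$. The record of a new item $z$ holds two slopes $\rho(z)$ and $\lambda(z)$, which are initially $+\infty$ and $-\infty$, respectively. We maintain the following invariant:
\begin{equation}\label{eq:inv}
\parbox{0.82\textwidth}{if $\sigma\in\{\rho(z),\lambda(z)\}$ is finite, then no point of $Y$ is above the line through $z$ with slope $\sigma$.}
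\end{equation}
Since $Y$ only shrinks, an update cannot violate it.

Let $p,q\in X$ with $p$ left of $q$. We say that $pq$ is \emph{accepted} in the following three cases, and \emph{rejected} otherwise.
\begin{enumerate}
\item[(i)] Both $p$ and $q$ are marked, and the piece that starts at $p$ ends at $q$.
\item[(ii)] Exactly one of them is marked, and none of its neighbours on $P$ is above the line $pq$.
\item[(iii)] Both are new, and $\slope{p,q}\ge\rho(p)$ \emph{or} $\slope{p,q}\le\lambda(q)$.
\end{enumerate}
This can be decided in constant time from the two records. In case (iii) it is essential that one endpoint suffices.

\begin{proposition}[Expansion]\label{prop:expand}
Assume that every edge of $\hull{X}$ is accepted. Replace each edge of type (i) with the corresponding piece. Then the resulting chain $\Gamma$ equals $\hull{Y\cup S}$.
\end{proposition}

\begin{proof}
The vertices of $\Gamma$ belong to $Y\cup S$. Since $R$ contains the ends of $P$, the chain runs from the leftmost to the rightmost point of $Y\cup S$. It is enough to show that $\Gamma$ is concave and that no point of $Y\cup S$ is above it.

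Consider two consecutive edges of $\Gamma$. If both are edges of $P$, or both are edges of $\hull{X}$, they form a concave corner. Otherwise they meet at a marked vertex $r$, one of them has type (ii), and the other joins $r$ to a neighbour $r'$ on $P$. By (ii), $r'$ is not above the line of the former edge, so this corner is also concave.

The chain $\Gamma$ is nowhere below $\hull{X}$, so no point of $S$ is above it. To handle $Y$, fix an edge $pq$ of $\hull{X}$ and consider the points of $Y$ in its $x$-range. In case (i), $\Gamma$ coincides with $P$ in this range. In case (ii), the concavity of $P$ implies that no point of $Y$ is above the line $pq$. In case (iii), assume that $\slope{p,q}\ge\rho(p)$. To the right of $p$, the line $pq$ is at least as high as the line through $p$ with slope $\rho(p)$, and the claim follows from~\eqref{eq:inv}. The case $\slope{p,q}\le\lambda(q)$ is symmetric.
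\end{proof}

\subsection{Repairing rejected edges}

After each update we run Algorithm~\ref{alg:repair} on a rejected edge of $\hull{X}$, and we repeat this until no such edge remains.

\begin{algorithm}[ht]
\caption{$\textsc{Repair}(p,q)$, for a rejected edge $pq$ of $\hull{X}$}\label{alg:repair}
$z\leftarrow$ an endpoint of $pq$ that is new\;
find the left and the right tangent vertex of $z$ on $P$, where they exist\;
\eIf{one of them, say $t$, is above the line $pq$}{
	request that $t$ be marked\tcp*{marking repair}
}{
	$\rho(p)\leftarrow\slope{p,q}$; $\lambda(q)\leftarrow\slope{p,q}$\tcp*{certifying repair}
}
\end{algorithm}

Let us check that the algorithm is well defined. If an edge of $\hull{X}$ joins two marked vertices, then they are consecutive in $R$, because a marked vertex between them would be above the edge. Such an edge is accepted. Therefore a rejected edge has a new endpoint $z$.

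In a marking repair, $t$ is above the line of an edge of $\hull{X}$. Hence $t\notin X$, so $t$ was not yet marked.

Consider a certifying repair. The line $pq$ passes through $z$. If some vertex of $P$ were above it, then so would be the tangent vertex on the same side of $z$. Thus no point of $Y$ is above the line. If $p$ or $q$ were marked, the edge would have been accepted by (ii). So both are new, and the assignment preserves~\eqref{eq:inv}.

The next proposition is the heart of the analysis. Its bound does not depend on how many different edges appear on $\hull{X}$.

\begin{proposition}[Number of repairs]\label{prop:repairs}
A phase with $u$ updates performs at most $4u$ repairs.
\end{proposition}

\begin{proof}
Consider any finite initial part of the execution, with $u_+$ additions and $u_-$ deletions. All statements below refer to this part.

We first count the marking repairs. We say that the deletion of a vertex of $P$ \emph{touches} that vertex and its neighbours on $P$. No vertex is marked twice, so at most $3u_-$ repairs mark a vertex that is touched afterwards.

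Now let $t$ be marked as, say, the right tangent vertex of $z$, and assume that $t$ is not touched afterwards. Then $t$ keeps its neighbours. By the last claim of Proposition~\ref{prop:rope}, it remains the right tangent vertex of $z$ for as long as $z$ is present. Hence $z$ causes no later marking on its right side. There is thus at most one such repair for each side of each added item, and at most $2u_++3u_-$ marking repairs in total.

Next, consider a certifying repair of $pq$, and write $\sigma=\slope{p,q}$. We claim that, while both $p$ and $q$ are present, no later certifying repair has $p$ as its left endpoint or $q$ as its right endpoint. Assume otherwise and take the first such repair. Just before it we still have $\rho(p)=\lambda(q)=\sigma$.
\begin{itemize}
\item If its edge is $pq'$, then $q$ is not above the line $pq'$, since $q\in X$ and $pq'$ is an edge of $\hull{X}$. Thus $\slope{p,q'}\ge\sigma=\rho(p)$.
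\item If its edge is $p'q$, then $p$ is not above the line $p'q$. Thus $\slope{p',q}\le\sigma=\lambda(q)$.
\end{itemize}
In both cases the edge is accepted by (iii), which is a contradiction.

If $q$ is deleted while $p$ is still present, we charge the repair of $pq$ to the left side of $q$. By the claim, it is the last certifying repair with right endpoint $q$. Otherwise we charge it to the right side of $p$, and it is the last certifying repair with left endpoint $p$. Each side of each added item is charged at most once, so there are at most $2u_+$ certifying repairs.

The total is at most $4u_++3u_-\le4u$. In particular, the repair loop terminates.
\end{proof}

\subsection{Using a smaller hull structure}

Two tasks remain: finding a rejected edge, and producing a rope for $\Gamma$. Both are done by keeping $X$ in a hull structure, which we call the \emph{inner structure}. A new one is created for each phase.

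The tag of an inner item consists of a pointer to the original item and the record described above. Whenever a record changes, we delete the inner item and add it again. An inner label is either a rope over the original items or a \emph{fault}, which names a rejected pair. We define
\[
	f'(p,q)=
	\begin{cases}
	\text{the rope of the piece from $p$ to $q$} & \text{in case (i)},\\
	\text{a single leaf $pq$ with value $f(p,q)$} & \text{in cases (ii) and (iii)},\\
	\text{the fault $pq$} & \text{if $pq$ is rejected}.
	\end{cases}
\]
If $\alpha$ and $\beta$ are both ropes, then $\alpha\circ'\beta$ is their concatenation. Otherwise it is the first fault among the two. Evaluating $f'$ or $\circ'$ takes $\bigO{1}$ steps, so each step of the inner structure costs us $\bigO{1}$ steps.

Once the inner items are up to date, we read the value at the root of the inner rope. If $\hull{X}$ has a rejected edge, this value is a fault that names one, and we repair it. Otherwise, the value is a rope for $\Gamma$. It has the shape of the inner rope, with each leaf replaced by a rope of height at most $h$. (If $|X|\le1$, then $Y\cup S=X$ and there is nothing to do.)

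\begin{proposition}[One phase]\label{prop:phase}
Assume that the inner structure has height $h'$ and sufficient capacity. Throughout a phase with $g$ slabs and $u$ updates, we can maintain a rope of height at most $h+h'$ for $\hull{Y\cup S}$. This takes $\bigO{g+u}$ basic operations and $\bigO{g+u}$ updates of the inner structure, where the constants are absolute.
\end{proposition}

\begin{proof}
The rope is correct by Proposition~\ref{prop:expand}, and we have just bounded its height. By Proposition~\ref{prop:repairs} there are at most $4u$ repairs. Each uses $\bigO{1}$ basic operations, and either makes one request or changes two records. Proposition~\ref{prop:old} with $m\le4u$ then bounds the work on $P$. Finally, each update, marking, piece change or certifying repair causes $\bigO{1}$ inner updates.
\end{proof}

\section{Maintaining the hull over many phases}\label{sec:rec}

\subsection{A tree of slabs}

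Our next step turns a hull structure with a small capacity into one with a large capacity.

\begin{proposition}[Boosting]\label{prop:boost}
There are absolute integer constants $\gamma\ge1$ and $C\ge2$ with the following property. Let $b,L\ge2$ be integers. Given a hull structure with capacity $2^\gamma b$, cost $T'$ and height $h'$, we can construct a hull structure with capacity $b^L$, height $Lh'$ and cost at most
\[
	C\left(LT'+L^2h'+L^3\log b\right).
\]
\end{proposition}

\begin{proof}
Write $N=b^L$. For $j=0,\ldots,L$ we define a \emph{node of level $j$}. It is built on at most $b^j$ items, accepts deletions and at most $b^j$ additions, and provides a rope of height at most $jh'$ for the hull of its items. The required structure is a node of level $L$ built on the empty set.

\emph{Construction.} A node of level 0 has at most two items and stores its hull directly. To build a node of level $j\ge1$, we divide the plane into at most $b$ slabs with at most $b^{j-1}$ items each, using one slab if there are no items. For each slab we build a \emph{child} of level $j-1$. We put the items into an extreme-point structure and a search tree, and start a phase in which the children serve as the slab structures. The given hull structure is used as the inner structure.

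A phase ends after $b$ updates of the node. We then add each new item to the extreme-point structure, to the search tree, and to the child of its slab. As soon as a child has received $b^{j-1}$ additions, we \emph{replace} it. It has at most $2b^{j-1}$ items, so we can split its slab into two slabs with at most $b^{j-1}$ items each, and build two children from scratch. When all new items have been moved, we discard the marks and the inner structure and start the next phase. Note that the slabs never change within a phase.

\emph{Correctness.} A node passes at most $b^j$ additions to its children. It therefore makes at most $b$ replacements and always has $g\le2b$ slabs. By Proposition~\ref{prop:phase}, a phase makes $\bigO{b}$ inner updates, and we choose $\gamma$ so that this number is at most $2^\gamma b$. The same proposition shows, by induction on $j$, that the rope is correct and has height at most $jh'$.

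\emph{Cost.} A basic operation takes $\bigO{Lh'+\log N}$ amortized steps. Let
\[
	W=T'+Lh'+L\log N .
\]
Not counting the work inside the children, a phase with $g$ slabs and $u$ updates takes $\bigO{(g+u)W}$ steps, including moving the new items at its end. For the first phase of a node, we charge the term $gW$ to building the node. For any later phase, we charge it to the $b$ updates of the preceding phase. Each update of a node is thus charged $\bigO{W}$.

Building a node of level $j$ creates at most $1+b+\cdots+b^j\le2b^j$ nodes, so their first phases contribute $\bigO{b^jW}$. Each item enters $\bigO{L}$ search trees and extreme-point structures, which takes $\bigO{b^jL\log N}$ steps in total. Hence replacing a child of level $j$ costs $\bigO{b^jW}$. We charge this to the $b^j$ additions that the child has received, again $\bigO{W}$ each. Building the empty top node creates one node per level and costs $\bigO{LW}$.

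It remains to count the updates of nodes. A deletion descends along one path. An added item only moves downwards, and building a node makes its items old in that node and in all descendants that hold them. So each update of the top node causes at most one node update per level. The cost is therefore $\bigO{LW}$, and substituting $\log N=L\log b$ proves the claim.
\end{proof}

\subsection{Speed-up by recursion}

Proposition~\ref{prop:boost} multiplies the logarithm of the capacity by about $L$, and the cost by about $CL$. We lose only a constant factor in each application, and we now balance this loss against $L$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $L\ge2$, and define
\[
	\ell_0=2\gamma+1,\qquad \ell_{i+1}=L(\ell_i-\gamma).
\]
By induction, $\ell_i\ge\ell_0$. Moreover, $\ell_i=\ell_0L^i-\gamma(L+\cdots+L^i)$, and so
\[
	L^i\le\ell_i\le\ell_0L^i .
\]

We construct hull structures $D_0,D_1,\ldots$, where $D_i$ has capacity $2^{\ell_i}$, height $\ell_0L^i$ and cost $T_i$. The structure $D_0$ has constant capacity. It recomputes a balanced rope after each update, so $T_0\in\bigO{1}$. We obtain $D_{i+1}$ from $D_i$ by applying Proposition~\ref{prop:boost} with $b=2^{\ell_i-\gamma}$. The capacity and the height are as claimed, and
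\[
	T_{i+1}\le C\left(LT_i+2\ell_0L^{i+3}\right),
	\quad\text{that is,}\quad
	\frac{T_{i+1}}{L^{i+1}}\le C\,\frac{T_i}{L^i}+2C\ell_0L^2 .
\]
Since $C\ge2$, it follows that $T_k\in\bigO{C^kL^{k+2}}$.

Given $N\ge16$, write $s=\sqrt{\log\log N}$ and choose
\[
	k=\lceil s\rceil,\qquad L=\left\lceil(\log N)^{1/k}\right\rceil .
\]
We have $2^{s-1}\le(\log N)^{1/k}\le2^s$, which gives
\[
	\log N\le L^k\le\left(1+2^{1-s}\right)^{s+1}\log N\in\bigO{\log N}.
\]
Thus $D_k$ has capacity at least $N$, height $\bigO{\log N}$, and cost $\bigO{C^kL^2\log N}=2^{\bigO{s}}\log N$. Its capacity is polynomial in $N$, so all counters have $\bigO{\log N}$ bits.

Finally, we remove the limit on additions by rebuilding. When the set has $n_0$ points, we create the structure for $N=2n_0+16$, add the points, and use it for the next $\lfloor n_0/2\rfloor+1$ updates. During this time $N\in\Theta(n+1)$, and rebuilding increases the amortized cost by a constant factor.
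\end{proof}

All memory can be released at a rebuild, so the space is at most $n\cdot\mainbound$. We could also use the simpler extreme-point structure of~\cite{bj00}, since its extra factor of $\log\log n$ is absorbed by the bound.

\section{Maintaining the area and the $H$-measure}\label{sec:app}

We start with the geometric consequences.

\begin{corollary}\label{cor:geom}
The area, the perimeter and the number of vertices of the convex hull of a planar point set can be maintained deterministically in $\mainbound$ amortized time per update. With the same update time, the following can be found in $\bigO{\log n}$ worst-case time: the $i$th vertex, the edges crossed by a given line, and the area and the perimeter of the part of the hull inside a given half-plane.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the upper and the lower hull. Label each edge with a triple consisting of the signed area under it, its length and the number 1, and let $\circ$ be addition. The three quantities follow from the two roots and the ends of the two chains.

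The stored counts lead us to the $i$th vertex. A vertical line is located by a search on $x$. For any other line, a search on the edge slopes gives the vertex of the chain that is extreme in the normal direction. On either side of this vertex the signed distance to the line is monotone, so one more search finds the crossing. Proposition~\ref{prop:rope}(b) then gives the sums over the subchains inside the half-plane.
\end{proof}

Deciding whether all of $n$ given points are hull vertices requires $\Omega(n\log n)$ operations in the algebraic computation tree model~\cite{benor}. In this model, maintaining the number of vertices therefore takes $\Omega(\log n)$ amortized time, and Theorem~\ref{thm:main} is optimal up to the factor $2^{\bigO{\sqrt{\log\log n}}}$.

Let us return to classifiers. A \emph{pool} is a set $Z\subseteq[0,1]^2$ that contains $(0,0)$ and $(1,1)$. A point $(x,y)$ represents a classifier with false positive rate $x$ and true positive rate $y$. Fix class priors $\pi_1,\pi_2>0$ and a density $\omega$ for the cost ratio. The $H$-measure~\cite{hand} of the pool is $1-\Lambda/\Lambda_{\max}$, where
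\[
	\Lambda=\int_0^1\min_{(x,y)\in Z}\bigl(c\pi_1(1-y)+(1-c)\pi_2x\bigr)\,\omega(c)\,dc
\]
and $\Lambda_{\max}$ is the value of $\Lambda$ for $Z=\{(0,0),(1,1)\}$. As in~\cite{tatti}, we treat an integral of $c\,\omega(c)$ or $(1-c)\,\omega(c)$ over an interval as a constant-time operation. For a beta density these integrals are incomplete beta functions.

\begin{corollary}
The $H$-measure and the area under the ROC convex hull of a pool of $n$ classifiers can be maintained exactly, under additions and deletions of classifiers, in $\mainbound$ amortized time.
\end{corollary}

\begin{proof}
The area is handled as in Corollary~\ref{cor:geom}. For $\Lambda$ we use the decomposition of~\cite{tatti}. Let $(d_1,e_1),\ldots,(d_m,e_m)$ be the edge vectors of $\hull{Z}$, from left to right. For a fixed $c$, the minimum is attained at a hull vertex, and the loss at the vertex that follows the first $i$ edges is
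\[
	\sum_{j\le i}(1-c)\pi_2d_j+\sum_{j>i}c\pi_1e_j .
\]
The slopes $e_j/d_j$ decrease, so some $i$ selects the smaller of the two terms for every $j$. Hence
\[
	\Lambda=\sum_{j=1}^m\left(\pi_1e_j\int_0^{c_j}c\,\omega(c)\,dc+\pi_2d_j\int_{c_j}^1(1-c)\,\omega(c)\,dc\right),
	\qquad c_j=\frac{\pi_2d_j}{\pi_1e_j+\pi_2d_j}.
\]
The $j$th term depends only on the $j$th edge, and we use it as the label in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that storing a dynamic planar hull explicitly costs little more than being able to search it. Any sum over the hull edges can be maintained in $\mainbound$ amortized time, compared with the earlier $\bigO{\log^2 n}$ and the lower bound of $\Omega(\log n)$.

The result has limits. Our bound is amortized, whereas that of~\cite{ovl} holds in the worst case, and we do not obtain linear space. We have not implemented the algorithm, and we expect its constants to be large. We also need the points to stay in place, since moving the old items would break invariant~\eqref{eq:inv}. In particular, we do not improve the bound of~\cite{tatti} for a single ROC curve whose test data changes.

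The main remaining question is whether $\bigO{\log n}$ time is possible. Our extra factor comes mainly from turning one update into a constant number of inner updates at every depth of the recursion, so an optimal algorithm along these lines would have to avoid this growth.

\appendix
\section{Binary search in ropes}

\begin{proof}[Proof of Proposition~\ref{prop:rope}]
(a) Start at the root. Go to the left child if its last edge satisfies the condition, and to the right child otherwise. Test the leaf that is reached.

(b) Process the rope recursively. A node whose edges all lie in the subchain is returned unchanged, and a node with no such edge returns nothing. Any other node processes both children. It concatenates the results if there are two, and otherwise passes on the only one. Nodes of this last kind lie on two paths, and no result is higher than the node that it came from.

(c) Let $v_1,\ldots,v_m$ be the vertices right of $z$. We have $\slope{z,v_{i+1}}>\slope{z,v_i}$ exactly when $z$ is above the line $v_iv_{i+1}$. By concavity, the heights of these lines at the $x$-coordinate of $z$ increase with $i$. So the slopes from $z$ first increase and then decrease, where either part may be empty. Using (a), we find the first edge that starts right of $z$ and whose line does not have $z$ above it. The right tangent vertex is the left endpoint of this edge, or $v_m$ if there is no such edge. The left side is symmetric.

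The same argument shows that a vertex $t$ right of $z$ is the right tangent vertex exactly when no neighbour of $t$ right of $z$ gives a larger slope. This proves the last claim of the proposition.

(d) We use the case analysis of Overmars and van Leeuwen~\cite{ovl}. Its input is a separating vertical line and one vertex of each chain, together with the incident edges. In constant time it determines, for at least one of the chains, that the sought endpoint is not left of the given vertex, or that it is not right of it.

We keep a current node in each rope and apply the test to the vertices where the children of these nodes meet. The incident edges are stored in the children. Each test lets us descend in at least one rope. After $\bigO{h}$ tests, one chain has at most two candidate vertices left. For each candidate we find its tangent vertex on the other chain with (c), and we return the pair whose line has no candidate above it.
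\end{proof}

\end{document}
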